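# KERNEL ESTIMATES AND THE EXACT MINIMAX $L_1$ ERROR OVER CONVEX CLASSES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a convex class of densities. We compare its minimax $L_1$ error $R_n$ with the minimax error $\Lambda_n$ among estimates of the form $n^{-1}\sum_i K(x,X_i)$. Let $W(n)$ be the largest integral of the envelope of a symmetric $\chi^2$ ball of radius $n^{-1/2}$ in $\mathcal F$. If the $\eta$-entropy of $\mathcal F$ is $\eta^{-o(1)}$ and $\sqrt n\,W(n)$ is regularly varying in $\log n$, then

$$R_n\sim\Lambda_n\sim\sqrt{2/\pi}\;W(n).$$

For polylogarithmic entropy this holds without the regularity condition, along a set of $n$ of logarithmic density one. For arbitrary convex classes we prove an inequality between $\Lambda_n$ and $R_N$, by which every attainable rate $n^{-1/2}\log^a n$ is attained by a kernel estimate of the above form. On certain balls of very smooth densities, ordinary superkernels come arbitrarily close to being asymptotically minimax among all estimates.

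**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. with density $f$ relative to a $\sigma$-finite measure $dx$ whose $L_1$ space is separable. A *linear estimate* is a kernel estimate in the wide sense,

$$f_n(x)=\frac1n\sum_{i=1}^nK(x,X_i),$$

where $K$ is a real measurable function that may depend on $n$. Throughout, $\mathcal F$ is a convex class with more than one density, and

$$R_n=\inf_{f_n}\sup_{f\in\mathcal F}\mathbb E\int|f_n-f|,\qquad \Lambda_n=\inf_{f_n\text{ linear}}\ \sup_{f\in\mathcal F}\mathbb E\int|f_n-f|.$$

The first infimum is over all estimates. We write $c_0=\sqrt{2/\pi}$.

Devroye (1992), following the $L_2$ work of Watson and Leadbetter (1963) and Davis (1977), studied superkernels, whose Fourier transform is 1 on $[-1,1]$. For certain analytic densities he found their exact asymptotic $L_1$ error, which is $n^{-1/2}$ times a slowly varying factor. He also showed that no fixed convolution kernel improves on the class of superkernels. This raises two questions. Can an estimate that is not a kernel estimate do better? And does the optimality come from the Fourier structure, or only from the nearly parametric rate?

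Our main result, Theorem 2, answers both in the minimax sense. Under the conditions in the abstract, which mention neither smoothness nor the sample space, linear estimates are asymptotically minimax, and one formula gives the error with its constant. Theorem 3 shows what remains true with no entropy condition, and Theorem 4 shows that its remainder term has the right order. Theorem 5 is a minimax version of Devroye's identity in which the competitor may use any estimate.

Earlier optimality results for linear estimates mostly concern quadratic loss and special shapes, such as ellipsoids [Pinsker (1980)] and quadratically convex orthosymmetric sets [Donoho, Liu and MacGibbon (1990)]. For general convex classes, a modulus of continuity determines the risk of estimating *one linear functional*, up to constants [Donoho and Liu (1991), Juditsky and Nemirovski (2009), Polyanskiy and Wu (2019)]. Our modulus is an integrated form of theirs, and Theorem 1 uses the duality of the last two papers. Entropy methods treat the whole density, but do not give exact constants or linear estimates [Yatracos (1985), Yang and Barron (1999), Shrotriya and Neykov (2022)].

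For analytic classes, exact constants are known in $L_2$ [Schipper (1996), Efromovich (2008)] and, in the white noise model, in $L_p$ [Guerre and Tsybakov (1998)]. For analytic densities in $L_1$, Stepanova (2011) proved a local upper bound and conjectured that it is sharp. We know of no earlier exact formula for the $L_1$ error over general convex classes.

**2. The modulus of a class.** For $t>0$ define

$$W(t)=\sup\int\max_{j\le J}|u_j(x)|\,dx,\qquad w(t)=\sqrt t\,W(t).$$

The supremum is over all $f\in\mathcal F$ and all finite families $u_1,\dots,u_J$ such that

$$f\pm u_j\in\mathcal F,\qquad \int u_j^2/f\le 1/t. \tag{1}$$

We use the convention $0/0=0$. Since $|u_j|\le f$, we have $0<W\le1$. Rescaling the $u_j$ shows that $w$ is nondecreasing. We write $H(\eta)$ for the logarithm of the least number of $L_1$ balls of radius $\eta$ that cover $\mathcal F$.

EXAMPLE 1. For all distributions on $k$ points, $w(t)=\sqrt{k-1}$ when $t$ is large. The formula of the abstract becomes $R_n\sim\sqrt{2(k-1)/(\pi n)}$, as in Kamath, Orlitsky, Pichapati and Suresh (2015).

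There are two obstacles to a general formula. First, $W$ allows a different perturbation at every $x$, while a lower bound needs a single prior that is difficult at all $x$ together. Second, $c_0$ is the mean absolute value of a standard normal variable, but the kernel sums need not be nearly normal uniformly over $\mathcal F$. Their mean absolute deviation can exceed $c_0$ standard deviations, as it does for a Poisson variable of mean $1/2$. We begin with the second obstacle.

**3. Upper bounds for linear estimates.** A small shrinkage of the kernel values restores the normal constant for every distribution. We need one numerical estimate.

LEMMA 1. *For all $\lambda>0$,*

$$\sqrt\lambda\int_0^\infty\Big(e^{-\lambda(1-\cos z)}-\tfrac94e^{-\lambda z^2/2}\Big)_+\frac{dz}{z^2}\le\frac15 .$$

PROOF. On $(0,\pi]$ put $y=1-\cos z$ and

$$r(z)=\sum_{j\ne0}(z+2\pi j)^{-2}=\frac1{2y}-\frac1{z^2}.$$

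The function $r$ is increasing, $r(\pi)<0.149$ and $\int_0^\pi r=1/\pi$. By periodicity and Chebyshev's integral inequality, the range $z>\pi$ contributes at most

$$\sqrt\lambda\int_0^\pi e^{-\lambda y}r(z)\,dz\le\frac1\pi\sqrt\lambda\,e^{-\lambda}I_0(\lambda)<0.15 .$$

Here $I_0$ is the modified Bessel function, and $\max_\lambda\sqrt\lambda e^{-\lambda}I_0(\lambda)=0.4688\ldots$ [Baillon, Cominetti and Vaisman (2016)].

For $z\le\pi$ we use $1-\frac94e^{-x}\le x^2/4$ for $x\ge0$. This holds because $(1-x^2/4)e^x$ is largest at $x=\sqrt5-1$, where it is below $2.13$. Since $z^2/2-y=yz^2r$ and $\sqrt y\ge\sqrt2z/\pi$, this range contributes at most

$$\frac14\int_0^\pi(\lambda y)^{5/2}e^{-\lambda y}\,\frac{z^2r^2}{\sqrt y}\,dz\le\frac14(0.812)(0.149)^2\frac{\pi^3}{2\sqrt2}<0.05.\qquad\square$$

Let $\tau$ be the inverse of the function $z\mapsto z+\frac65z^3$. Soft truncation is used in a similar way by Catoni (2012), for deviation bounds.

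LEMMA 2. *If $\xi_1,\dots,\xi_n$ are i.i.d. and $v=n\mathbb E\xi_1^2<\infty$, then*

$$\mathbb E\Big|\sum_{i=1}^n\tau(\xi_i)-n\mathbb E\xi_1\Big|\le(c_0+n^{-1/4})\frac{1+v}2 .$$

PROOF. There are three steps.

STEP 1. Extend the sequence $\xi_i$, put $Z_i=\tau(\xi_i)$, and let $\nu$ be an independent Poisson variable of mean $n$. Define $Y=\sum_{i\le\nu}Z_i-n\mathbb E\xi_1$. By Jensen's inequality, the left-hand side of the lemma does not decrease if we add $(\nu-n)\mathbb EZ_1$ inside the absolute value. The resulting variable differs from $Y$ by a centered sum of $|\nu-n|$ terms. Its mean absolute value is at most $n^{1/4}\sqrt{v/n}\le n^{-1/4}(1+v)/2$. It therefore suffices to prove

$$\mathbb E|Y|\le c_0(1+v)/2. \tag{2}$$

We may assume $v>0$. Put $m_j=n\mathbb EZ_1^j$ and

$$s^2=m_2=\operatorname{Var}Y,\qquad\kappa^2=m_4/s^4,\qquad q=\tfrac65s^2\kappa^2,\qquad\mu=|\mathbb EY|/s .$$

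Since $\xi_1=Z_1+\frac65Z_1^3$, we have $\mathbb EY=-\frac65m_3$ and $v=m_2+\frac{12}5m_4+\frac{36}{25}m_6$. The inequalities $m_3^2\le m_2m_4$ and $m_4^2\le m_2m_6$ give

$$\mu\le\tfrac65s^2\kappa,\qquad v\ge s^2(1+q)^2. \tag{3}$$

STEP 2. Let $\rho(dk)$ be $nk^2$ times the law of $Z_1/s$. This is a probability measure with second moment $\kappa^2$. The characteristic function of $Y/s$ at $t>0$ is $e^{-a+i\phi}$, where

$$a=\int\frac{1-\cos kt}{k^2}\rho(dk)\le\frac{t^2}2,\qquad|\phi|\le\mu t+\frac{\kappa t^3}6 .$$

We claim that

$$e^{-t^2/2}-e^{-a}\cos\phi\le e^{-t^2/2}\phi^2/2+\big(e^{-a}-\tfrac94e^{-t^2/2}\big)_+. \tag{4}$$

If $\cos\phi\ge0$, this follows from $e^{-a}\ge e^{-t^2/2}$. If $\cos\phi<0$, it follows from

$$1+\tfrac94|\cos\phi|\le1+\tfrac94(|\phi|-\pi/2)\le\phi^2/2,$$

where the last inequality holds because $9\pi/8>113/32$.

Now integrate (4), using $\mathbb E|U|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tU)t^{-2}dt$. The last term of (4) is convex in $a$. As in Esseen (1966), Jensen's inequality for $\rho$ reduces it to a single value of $k$. By Lemma 1 with $\lambda=k^{-2}$, its integral against $t^{-2}dt$ is at most $\kappa^2/5$. Thus

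$$\frac{\mathbb E|Y|}s\le c_0+\frac{c_0}2\Big(\mu^2+\frac{\mu\kappa}3+\frac{\kappa^2}{12}\Big)+\frac{c_0^2\kappa^2}5 .$$

Since $\frac56(\frac1{12}+\frac25c_0)<0.336$, (3) yields

$$\mathbb E|Y|\le\frac{c_0}2\Big[2s+sq\Big(\frac65s^2+\frac13+\frac{0.336}{s^2}\Big)\Big]. \tag{5}$$

The Cauchy–Schwarz inequality and (3) also give

$$\mathbb E|Y|\le s\sqrt{1+\tfrac65s^2q}. \tag{6}$$

STEP 3. By (3), it remains to bound (5) or (6) by $\frac{c_0}2[1+s^2(1+q)^2]$.

If $s\le0.496$, then $s\le\frac{c_0}2(1+s^2)$. The right-hand side of (6) is at most $s+\frac35s^3q\le\frac{c_0}2(1+s^2+2s^2q)$.

If $0.496\le s\le2.5$, we use (5). Since $1+s^2(1+q)^2\ge2s+2sq(|1-s|+s)$, it is enough that

$$2|1-s|+2s-\tfrac65s^2-\tfrac13-0.336\,s^{-2}\ge0 .$$

This function is concave on each side of 1. At $0.496$, $1$ and $2.5$ it exceeds $0.005$, $0.13$ and $0.11$.

If $s\ge2.5$, we use (6) and put $y=s^{-2}\le0.16$. We need $2\pi(y+\frac65q)\le(y+(1+q)^2)^2$. The tangent bounds $z^2\ge3.2z-2.56$ and $(1+q)^2\ge0.96+2.4q$ show that the right-hand side is at least $3.2y+0.512+7.68q$, which suffices. This proves (2). $\square$

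The next lemma reduces the construction of a kernel to a problem with a known, finitely supported prior.

LEMMA 3. *Fix $\varepsilon\in(0,1)$ and $B,V\ge0$. For $f\in\mathcal F$ and a finitely supported probability $\Pi$ on $\mathcal F$ with mean $\bar p$, put $f_0=(1-\varepsilon)f+\varepsilon\bar p$. Suppose that for every such pair there is a measurable $k_x(y)$, bounded in absolute value by an integrable function of $x$, with*

$$\sum_p\Pi(p)\int\Big|(p-f_0)(x)-\int k_x(p-f_0)\Big|dx\le B,\qquad\int\Big(\int k_x^2f_0\Big)^{1/2}dx\le V.$$

*Then, for every $n$,*

$$\Lambda_n\le B+\frac{(c_0+n^{-1/4})V}{\sqrt{(1-\varepsilon)n}}. \tag{7}$$

PROOF. First fix a finite set $\mathcal P\subset\mathcal F$ and numbers $B'>B$ and $V'>V/\sqrt{1-\varepsilon}$. Consider triples $(g,K,s)$, where $g$ and $s>0$ are integrable and $K(x,y)/s(x)$ is bounded. For $p\in\mathcal P$, the quantities

$$B_p=\int\Big|g(x)+\int K(x,\cdot)p-p(x)\Big|dx,\qquad V_p=\frac12\int\Big(s(x)+\frac{\int K(x,\cdot)^2p}{s(x)}\Big)dx$$

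are finite convex functions of the triple.

Some triple has $B_p<B'$ and $V_p<V'$ for all $p\in\mathcal P$. Otherwise, separation in $\mathbb R^{2|\mathcal P|}$ gives probabilities $\Pi,\Pi'$ on $\mathcal P$ and $\theta\in[0,1]$ such that every triple satisfies

$$\theta\sum_p\Pi(p)B_p/B'+(1-\theta)\sum_p\Pi'(p)V_p/V'\ge1 .$$

Apply the hypothesis to $\Pi$ and the mean $f$ of $\Pi'$. Take $g=f_0$ and $K(x,y)=k_x(y)-\int k_xf_0$. Let $s(x)$ be $(\int K(x,\cdot)^2f)^{1/2}$ plus a small multiple of a positive integrable bound for $|K|$. Since $f\le f_0/(1-\varepsilon)$, this triple violates the inequality.

With the triple so obtained, define the linear estimate

$$f_n(x)=g(x)+\frac{s(x)}{\sqrt n}\sum_{i=1}^n\tau\Big(\frac{K(x,X_i)}{\sqrt n\,s(x)}\Big).$$

By Lemma 2, its risk on $\mathcal P$ is at most $B'+(c_0+n^{-1/4})V'/\sqrt n$.

To pass to $\mathcal F$, let $p_1,p_2,\dots$ be dense in $\mathcal F$, and let $r$ be the right-hand side of (7). Choose a kernel $K_j$ with risk at most $r+1/j$ at $p_1,\dots,p_j$. For any linear estimate, conditioning on $X_1$ gives $\mathbb E|K(x,X_1)|\le2n\mathbb E|f_n(x)|$. Hence $(K_j)_{j\ge i}$ is bounded in $L_1(dx\,p_i(y)dy)$.

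By the theorem of Komlós (1967), an $L_1$-bounded sequence has a subsequence all of whose subsequences are Cesàro convergent almost everywhere. A diagonal argument gives one subsequence whose Cesàro means converge to a kernel $K$ almost everywhere for each of these measures. Dropping finitely many terms does not change the limit. Convexity and Fatou's lemma show that $K$ has risk at most $r$ at every $p_i$. Every $f\in\mathcal F$ is an almost everywhere limit of such densities, so Fatou's lemma gives the same bound at $f$. $\square$

THEOREM 1. *For every convex class, every $n$, $t>0$ and $\varepsilon\in(0,1)$,*

$$\Lambda_n\le\frac2\varepsilon W(t)+\frac{c_0+n^{-1/4}}{\sqrt{(1-\varepsilon)n}}\,w(t).$$

PROOF. Let $\Pi$ and $f_0$ be as in Lemma 3. For $|\theta_p|\le1$ put

$$u_\theta=\frac\varepsilon2\sum_p\Pi(p)\theta_p(p-f_0).$$

Then $f_0\pm u_\theta$ are convex combinations of $f$ and the atoms of $\Pi$, so they lie in $\mathcal F$. Let $k$ range over the finite-dimensional span of the bounded functions $(p-f_0)/f_0$, $\Pi(p)>0$. By the minimax theorem,

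$$\min_k\max_\theta\Big\{u_\theta(x)-\int ku_\theta+\Big(\frac1t\int k^2f_0\Big)^{1/2}\Big\}=\max\Big\{u_\theta(x):\int\frac{u_\theta^2}{f_0}\le\frac1t\Big\}.$$

The integral of the right-hand side is at most $W(t)$. Let $k_x$ be the minimizer of least $L_2(f_0)$ norm. It is measurable, and the equivalence of norms in finite dimension gives the integrable bound that Lemma 3 requires. That lemma applies with $B=2W(t)/\varepsilon$ and $V=w(t)$. $\square$

**4. The minimax error.** For classes of small entropy, Theorem 1 is matched by a lower bound for all estimates. Put

$$M_n=1+\lfloor H(n^{-2}/3)\rfloor,\qquad a_n=M_n^4 .$$

THEOREM 2. *Let $\mathcal F$ be convex with $H(\eta)=\eta^{-o(1)}$ as $\eta\downarrow0$. Then $a_n=n^{o(1)}$ and*

$$(c_0-o(1))\,w(n/a_n)\le\sqrt n\,R_n\le\sqrt n\,\Lambda_n\le(c_0+o(1))\,w(na_n). \tag{8}$$

*Moreover, the relation*

$$R_n\sim\Lambda_n\sim\sqrt{2/\pi}\;W(n) \tag{9}$$

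*holds*

(i) *as $n\to\infty$, if $w(na_n)\sim w(n/a_n)$, and in particular if $w(t)$ is a regularly varying function of $\log t$;*

(ii) *along a set of integers of logarithmic density one, if $\log H(\eta)=o(\sqrt{\log(1/\eta)})$.*

THEOREM 3. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every convex class and all $n,N\ge1$,*

$$\Lambda_n\le(1+\varepsilon)(1+2n^{-1/4})\sqrt{\frac Nn}\,R_N+C_\varepsilon R_N\sqrt{1+NR_N}. \tag{10}$$

THEOREM 4. *For all $n,N\ge1$ and $0<a\le\min(1/2,N^{-1/3})$, there is a convex class on a finite set with*

$$R_N\le4a,\qquad\Lambda_n\ge a\sqrt{Na}/25 .$$

REMARK 1. Part (ii) applies whenever the entropy is at most a power of $\log(1/\eta)$. An example is any convex class of normal location mixtures with means in a bounded interval [Ghosal and van der Vaart (2001)]. The entropy condition is preserved by further convex constraints, such as symmetry, a given mode or prescribed moments.

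REMARK 2. Theorem 3 has the following consequences for every convex class.

(a) If $R_n\le n^{-1/2+o(1)}$, or if $R_n=O(n^{-1/2}\log^an)$ with $a\ge0$, then the same is true of $\Lambda_n$.

(b) If $\sqrt nR_n$ is regularly varying in $\log n$ with index $a\ge0$, then $\limsup\Lambda_n/R_n\le2^a$. In particular, $\Lambda_n\sim R_n$ when $a=0$.

(c) If $R_n=o(n^{-1/3})$, then $\Lambda_n\to0$.

For (a) and (b), take $N=\lceil n^\beta\rceil$ with $\beta>2$. The last term of (10) is then at most $n^{-\beta/4+o(1)}$. For (b), let $\beta\downarrow2$ and $\varepsilon\downarrow0$. For (c), let $n\to\infty$ and then $N\to\infty$.

REMARK 3. Theorem 4, with $n$ much larger than $N$, shows that the order $\sqrt N R_N^{3/2}$ of the last term in (10) cannot be reduced.

**5. Proofs of Theorems 2–4.** We start with a uniform version of a classical Hájek–Le Cam bound.

LEMMA 4. *For $\varepsilon>0$ there are $A\ge1$ and $0<\delta_0\le1/(2A)$ with the following property. If $p$ is a density, $\int u=0$, $|u|\le\delta_0p$ and $N\int u^2/p\le1$, then every statistic $\hat t$ of $N$ observations satisfies*

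$$\frac1{2A}\int_{-A}^A\mathbb E_{p+tu}\min(|\hat t-t|,2A)\,dt\ge c_0(1-\varepsilon/2).$$

PROOF. Consider one observation from $\mathcal N(t,1)$, with $t$ uniform on $[-A,A]$. Its Bayes risk for absolute error tends to $c_0$ as $A\to\infty$. Choose $A$ so that this risk exceeds $c_0(1-\varepsilon/2)$.

If no $\delta_0$ works, there are counterexamples with $\|u/p\|_\infty\to0$ and $N\int u^2/p\to I\in[0,1]$. By Lindeberg's theorem, the likelihood ratios satisfy $\log L(t)=t\Delta-t^2I/2+o_P(1)$ under $p$, uniformly for $|t|\le A$, where $\Delta$ tends in law to $\mathcal N(0,I)$. Projecting $\hat t$ onto $[-A,A]$ shows that the left-hand side is at least

$$\mathbb E_p\min_{|z|\le A}\frac1{2A}\int_{-A}^A|z-t|L(t)\,dt .$$

By Fatou's lemma, its lower limit is at least the Bayes risk in the normal experiment with information $I\le1$. This contradicts the choice of $A$. $\square$

Fix $\varepsilon\in(0,1/4]$ and put $\delta=\min(\delta_0,c_0\varepsilon/(4\pi A^2))$. Fix also $N$ and $f_0\in\mathcal F$. A *configuration* $S$ is a finite list of densities $p_j\in\mathcal F$ with weights $\alpha_j>0$ of sum at most $\varepsilon$. We associate with it

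$$\bar f=(1-2\varepsilon)f_0+\sum_j\alpha_jp_j,\qquad\gamma_j=\delta\alpha_j(p_j-f_0),\qquad G=N\int\frac{\gamma\gamma^T}{\bar f},$$

$$v(x)=(I+G)^{-1}\gamma(x),\qquad\sigma^2(x)=\gamma(x)^Tv(x)=|v(x)|^2+v(x)^TGv(x).$$

Here $\gamma$ is the column vector of the $\gamma_j$, and $|\cdot|$ is the Euclidean norm. Note that

$$\sigma\le|\gamma|\le\sum_j|\gamma_j|\le\delta\bar f. \tag{11}$$

LEMMA 5. *For every configuration, $c_0(1-\varepsilon)\int\sigma\le R_N$.*

PROOF. Let the $\theta_j$ be independent with density $2\sin^2\pi\theta$ on $[1,2]$, and put

$$f_\theta=f_0+\sum_j\theta_j\alpha_j(p_j-f_0).$$

Then $f_\theta\in\mathcal F$ and $f_\theta\ge\bar f$. The prior has Fisher information $4\pi^2$ in every direction. Hence the laws of $\theta$ and $\theta+z$ are within $\pi|z|$ in total variation, whatever the dimension.

Fix an estimate $f_N$ and a point $x$ with $\sigma(x)>0$. Put $e=v(x)/\sigma(x)$ and $u=e^T\gamma$. Then

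$$|e|\le1,\quad u(x)=\sigma(x),\quad|u|\le\delta f_\theta,\quad N\int u^2/f_\theta\le1,\quad f_{\theta+t\delta e}=f_\theta+tu .$$

Wherever $f_\theta$ is a density, let

$$\ell(\theta)=\mathbb E_{f_\theta}\min\big(|f_N(x)-f_\theta(x)|/\sigma(x),\,2A\big).$$

By Lemma 4, the average of $\ell(\theta+t\delta e)$ over $\theta$ and $|t|\le A$ is at least $c_0(1-\varepsilon/2)$. Removing the shift costs at most $2\pi A^2\delta$, so $\mathbb E\ell(\theta)\ge c_0(1-\varepsilon)$. The prior does not depend on $x$, so we may multiply by $\sigma(x)$ and integrate. $\square$

The next lemma uses the maximal determinant argument familiar from Auerbach bases and barycentric spanners [Awerbuch and Kleinberg (2008)].

LEMMA 6. *Let $U\subset L_1$ be finite-dimensional, compact, convex and symmetric, with a translate contained in $\mathcal F$. Let $M>H(\eta)$ be an integer. There are $g_1,\dots,g_m\in U$, with $m<M$, such that every $u\in U$ can be written*

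$$u=\sum_{j\le m}c_jg_j+Me,\qquad|c_j|\le1,\quad e\in U,\quad\|e\|_1\le3\eta .$$

PROOF. Let $D=\det(\int\phi_ig_j)_{i,j\le m}$, the empty determinant being 1. Maximize $(3M\eta)^{-m}|D|$ over $0\le m\le M$, $g_j\in U$ and $|\phi_i|\le1$. The maximum is attained and is at least 1.

The image of $U$ under $u\mapsto(\int\phi_iu)_i$ contains a cross-polytope of volume $2^m|D|/m!$. It is covered by $e^{H(\eta)}$ cubes of side $2\eta$. Thus $|D|\le m!\,e^{H(\eta)}\eta^m$, which for $m=M$ is less than $(3M\eta)^M$. The maximizer therefore has $m<M$.

Choose the $c_j$ so that $r=u-\sum c_jg_j$ satisfies $\int\phi_ir=0$ for all $i$. Cramer's rule and maximality give $|c_j|\le1$. Adjoining $g_{m+1}=u$ and $\phi_{m+1}=\operatorname{sign}r$ multiplies $|D|$ by $\|r\|_1$, so $\|r\|_1\le3M\eta$. Finally $r/M\in U$, because $m+1\le M$. $\square$

PROOF OF THEOREM 2. The class contains a segment, so $M_n\to\infty$. The upper bound in (8) is Theorem 1 with $t=na_n$ and $\varepsilon=1/M_n$. The rest takes three steps.

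STEP 1. Take $f,u_1,\dots,u_J$ as in (1), and let $U$ be the convex hull of the $\pm u_j$. Every member of $U$ satisfies (1). Put

$$U_\beta=\{u\in U:\|u\|_1\le\beta\},\qquad E(\beta)=\int\sup_{u\in U_\beta}|u| .$$

Choose $\beta_0\le1/16$, depending only on $\mathcal F$, such that $1+H(\beta^2/3)\le\beta^{-1/4}$ for $\beta\le\beta_0$. For such $\beta$, Lemma 6 applied to $U_\beta$ with $\eta=\beta^2/3$ gives

$$E(\beta)\le\beta^{-1/4}\big(\beta+E(\beta^2)\big).$$

Hence $E(\beta^2)\le\beta$ implies $E(\beta)\le\sqrt\beta$. Since $U$ is finite-dimensional, $E(\beta)=O(\beta)$ as $\beta\downarrow0$. Backward induction along $\beta,\beta^2,\beta^4,\dots$ now shows that

$$E(\beta)\le\sqrt\beta\qquad(\beta\le\beta_0). \tag{12}$$

STEP 2. Let $n^{-2}\le\beta_0$. Apply Lemma 6 to $U$ with $\eta=n^{-2}/3$ and $M=M_n$, and write $u=u'+Me$. By (12), the envelope of the remainders $Me$ has integral at most $M/n$. Since $|e|\le f$, we have $\int e^2/f\le n^{-2}$, and so

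$$\Big(\int u'^2/f\Big)^{1/2}\le t^{-1/2}+M/n .$$

Take $N=n$, $f_0=f$ and the configuration $p_j=f+g_j$, $\alpha_j=\varepsilon/M$. Then $u'=z^T\gamma$ with $|z|^2\le M^3/(\delta\varepsilon)^2$. By the Cauchy–Schwarz inequality,

$$u'(x)^2\le\sigma^2(x)\,z^T(I+G)z\le\sigma^2(x)\Big[\frac{M^3}{\delta^2\varepsilon^2}+\frac{n(t^{-1/2}+M/n)^2}{1-2\varepsilon}\Big].$$

For $t=n/M^4$, the bracket is asymptotic to $n/((1-2\varepsilon)t)$. It does not depend on $f$ or $U$. Lemma 5 therefore gives

$$w(n/a_n)\le\frac{(1+o(1))\sqrt n\,R_n}{c_0(1-\varepsilon)\sqrt{1-2\varepsilon}}+o(1).$$

For large $n$, $w(n/a_n)\ge w(1)>0$. As $\varepsilon$ is arbitrary, (8) follows. Part (i) follows from (8) and the monotonicity of $w$.

STEP 3. For $t=n$ we have $\|g_j\|_1\le n^{-1/2}$, so the decomposition of Step 2 gives $w(n)\le2M_n$. Under the condition of (ii), the nondecreasing function $\psi(y)=\log w(e^y)$ is thus $o(\sqrt y)$. Also, $1+\log a_n\le d$ for all $n\le e^Y$, where $d=d(Y)=o(\sqrt Y)$. With $D_n=\log\{w(na_n)/w(n/a_n)\}\ge0$, we obtain

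$$\sum_{e^d+1\le n\le e^Y}\frac{D_n}n\le\int_d^Y[\psi(y+d)-\psi(y-d)]\,dy\le2d\,[\psi(Y+d)-\psi(0)]=o(Y).$$

Hence $\{n:D_n>\varepsilon\}$ has logarithmic density zero for each $\varepsilon>0$. By a diagonal argument, $D_n\to0$ along a set of logarithmic density one. There (8) implies (9). $\square$

PROOF OF THEOREM 3. Let $\Pi$, $\bar p$ and $f_0$ be as in Lemma 3, with $\varepsilon\le1/4$. Put $\Phi=R_N/(c_0(1-\varepsilon))$, so that $\int\sigma\le\Phi$ for every configuration. We construct the kernel from a random configuration, in three steps.

STEP 1. For a configuration $S$ and bounded $k$, define

$$Q_x(k)=\frac1N\int k^2\bar f+\Big|\gamma(x)-\int k\gamma\Big|^2,\qquad\|k\|_S^2=\frac1N\int k^2\bar f+\Big|\int k\gamma\Big|^2 .$$

The function $Q_x$ is minimized by $k_x=Nv(x)^T\gamma/\bar f$. The minimum is $\sigma^2(x)$, and the residual $\gamma(x)-\int k_x\gamma$ equals $v(x)$. Moreover $|k_x|\le N\sigma(x)$ and

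$$\int\Big(\int k_x^2f_0\Big)^{1/2}dx\le\Phi\sqrt{N/(1-2\varepsilon)}. \tag{13}$$

Call the entry $j$ *exposed* if $(\int k\gamma_j)^2>\frac12\|k\|_S^2$ for some $k$. The supremum of $(\int k\gamma_j)^2/\|k\|_S^2$ is the $j$th diagonal element of $G(I+G)^{-1}$. By (11), the trace of this matrix is

$$N\int\sigma^2/\bar f\le N\int\sigma\le N\Phi .$$

Thus no configuration has more than $2N\Phi$ exposed entries.

STEP 2. We use exchangeability as is done for leverage scores by Cohen et al. (2015). Put $m=\lfloor64N\Phi\rfloor+1$ and $\alpha=\varepsilon/(2m)$. Start with the empty configuration and let $\mathcal P_0$ be the support of $\Pi$.

In round $i\ge1$, append $m$ independent draws from $\Pi(\cdot\mid\mathcal P_{i-1})$, each with weight $2^{-i}\alpha$. The last draw is exposed with probability at most $1/32$. Keep values of the first $m-1$ draws for which the conditional probability is at most $1/32$, and discard the last draw. Let $\mathcal P_i$ be the set of $p\in\mathcal P_{i-1}$ that would be exposed in its place. Then $\Pi(\mathcal P_i)\le32^{-i}$. After finitely many rounds $\mathcal P_i$ is empty, and we have a configuration $S_*$ of weight at most $\varepsilon/2$.

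Put $q(p)=4^i$ on $\mathcal P_{i-1}\setminus\mathcal P_i$. Then $\sum\Pi(p)q(p)^2\le32$. The seminorm $\|k\|_S$ increases with $S$, so for every $S\supset S_*$, $p\in\mathcal P_0$ and $k$,

$$\Big(\delta\alpha\int k(p-f_0)\Big)^2\le q(p)\Big(\|k\|_S^2+\frac\alpha N\int k^2p\Big). \tag{14}$$

STEP 3. Append to $S_*$ a further $m$ independent draws from $\Pi$, each with weight $\alpha$. Call the result $S^+$, call the last draw $P$, and let $S^-$ be $S^+$ without $P$. Write $k_x^\pm$ for the two minimizers, and put

$$g=\delta\alpha(P-f_0),\qquad r^\pm(x)=g(x)-\int k_x^\pm g,\qquad z=k_x^+-k_x^- .$$

The derivative of the objective for $S^+$ at $k_x^+$ in the direction $z$ vanishes. This says that

$$\|z\|_{S^-}^2+\frac\alpha N\int z^2P=r^+(x)\int zg-\frac\alpha N\int k_x^-zP .$$

Since $r^-(x)=r^+(x)+\int zg$, the Cauchy–Schwarz inequality and (14) give

$$|r^-(x)|\le(1+q(P))|r^+(x)|+\Big(q(P)\frac\alpha N\int(k_x^-)^2P\Big)^{1/2}. \tag{15}$$

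The function $r^+$ is a coordinate of the vector $v$ for $S^+$. By Minkowski's inequality, $\sum_j\|v_j\|_1^2\le(\int|v|)^2\le\Phi^2$. Exchangeability gives $\mathbb E\|r^+\|_1^2\le\Phi^2/m$. The first term of (15) thus has expected integral at most $(1+\sqrt{32})\Phi/\sqrt m$.

For the second term, $P$ is independent of $S^-$, and $\alpha\bar p\le f_0/(2m)\le\bar f/m$, where $\bar f$ belongs to $S^-$. Its expected integral is at most $32^{1/4}\Phi/\sqrt m$.

Hence $\mathbb E\|r^-\|_1\le10\Phi/\sqrt m$. Fix a value of $S^-$ for which the conditional expectation obeys this bound. Dividing by $\delta\alpha$ and using (13), we see that $k_x^-$ satisfies the hypothesis of Lemma 3 with

$$B=\frac{20\Phi\sqrt m}{\delta\varepsilon},\qquad V=\Phi\sqrt{\frac N{1-2\varepsilon}} .$$

This gives (10) after a change of $\varepsilon$. $\square$

PROOF OF THEOREM 4. Let $q$ be a large prime, and index by $j\le J=q^3$ the polynomials of degree at most 2 over $\mathbb F_q$. The sample space is the disjoint union of the plane $\mathbb F_q^2$, with counting measure, and the cube $\{-1,1\}^J$, with uniform probability. Put $b=a\sqrt{Na}\le1$. The density $p_j$ spreads mass $a$ uniformly over the graph of polynomial $j$, and equals $(1-a)(1+bz_j)$ at the point $z$ of the cube. Let $\mathcal F$ be the convex hull of the $p_j$.

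We first bound $R_N$. Under $\sum\theta_jp_j$, give each observation its hidden index, and let $C_j$ count the observations in the plane with index $j$. Three points with distinct abscissas determine a graph, and two graphs share at most two points. So, outside an event of probability $O(N^4/q)$, a graph that contains at least four observations contains only observations with its own index. The numbers $C_jI_{\{C_j\ge4\}}$ can then be read from the data.

Divide these numbers by $Na$ and project onto the simplex to obtain $\hat\theta$. Since $\sum\operatorname{Var}C_j\le Na$ and $\sum C_j^2I_{\{C_j\le3\}}\le3\sum C_j$,

$$\mathbb E|\hat\theta-\theta|\le(1+\sqrt3)/\sqrt{Na}+O(N^4/q).$$

Estimate the density by 0 on the plane and by $(1-a)(1+b\sum\hat\theta_jz_j)$ on the cube. The risk is at most $a+b\,\mathbb E|\hat\theta-\theta|$, which is below $4a$ for large $q$.

Now let $f_n$ be linear. Fix $z$ in the cube, and condition on the number of observations in the plane, whose law does not depend on $j$. Then $f_n(z)=U+V$, where $U$ and $V$ are the independent contributions of the plane and the cube. Let $v_0$ be a median of $V$ when the observations in the cube are uniform.

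Let $L_j$ be the likelihood ratio of these observations under $p_j$ relative to the uniform law. The functions $L_j-1$ are orthogonal, with squared norms at most $2^n$. By Bessel's inequality, for all but $2^{n+5}$ indices $j$, both $\{V\ge v_0\}$ and $\{V\le v_0\}$ have probability at least $1/4$ under $p_j$. For these $j$, conditionally,

$$\mathbb E_j|f_n(z)-p_j(z)|\ge\tfrac14|y_j-(1-a)bz_j|,\qquad y_j=\mathbb E_jU+v_0-(1-a).$$

The vector $y$ lies in a fixed subspace of dimension at most $q^2$, formed by the sums of a function on the plane along the graphs. By Sauer's lemma, this subspace has at most $(J+1)^{q^2}=e^{o(J)}$ patterns $(I_{\{y_j>0\}})_j$. By Hoeffding's inequality, all but a vanishing proportion of the points $z$ disagree with every such pattern in at least $J/3$ places. In those places $|y_j-(1-a)bz_j|\ge b/2$. Averaging over $j$ and $z$ gives $\Lambda_n\ge(1-o(1))b/24$ as $q\to\infty$. $\square$

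**6. Superkernels against all estimates.** The kernels above are obtained by duality. On the line, the modulus can be evaluated for classes of very smooth densities, and ordinary superkernels then suffice.

Let $\mathcal E_T(g)$ be the $L_1$ distance from $g$ to the integrable functions whose Fourier transform vanishes off $[-T,T]$. For $a,b>0$ and $\lambda>1$ put

$$\|g\|_*=\int(1+|x|)^\lambda|g(x)|\,dx+\sup_{T>0}e^{bT^a}\mathcal E_T(g),\qquad T_n=\Big(\frac{\log n}{2b}\Big)^{1/a}.$$

For a superkernel $L$, write $L_h(x)=h^{-1}L(x/h)$ and $f_{nh}(x)=n^{-1}\sum L_h(x-X_i)$.

THEOREM 5. *Let $f_*$ be a density with $\|f_*\|_*<\infty$, let $\rho>0$, and let $\mathcal F$ consist of all densities with $\|f-f_*\|_*\le\rho$. Then*

$$R_n\sim\frac{\sqrt2}\pi\Big(\sup_{f\in\mathcal F}\int\sqrt f\Big)\sqrt{\frac{T_n}n},$$

*and, with the first infimum taken over superkernels,*

$$\inf_L\limsup_{n\to\infty}\frac{\inf_h\sup_{f\in\mathcal F}\mathbb E\int|f_{nh}-f|}{R_n}=1 .$$

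PROOF. We begin with the upper bound. Take a superkernel whose Fourier transform is smooth and compactly supported, with $\int L^2$ close to $1/\pi$. Let $h=1/T_n$. The integrated bias is at most $(1+\|L\|_1)\mathcal E_{T_n}(f)=O(n^{-1/2})$, uniformly on $\mathcal F$.

Put $s^2=f*(L^2)_h/(nh)$. The mean absolute deviation of $f_{nh}(x)$ is at most $s(x)$. It is also at most $c_0s(x)+C\|L\|_\infty/(nh)$, with $C$ universal [Devroye and Györfi (1985), pages 90, 91]. Use the first bound for $|x|>A$ and the second for $|x|\le A$.

The moment condition and the Cauchy–Schwarz inequality give $\sqrt{nh}\int_{|x|>A}s=O(A^{(1-\lambda)/2})$. The characteristic function of $f$ at $t$ is bounded by $\mathcal E_{|t|}(f)$, so the members of $\mathcal F$ are uniformly Lipschitz. Hence $nhs^2\to f\int L^2$, uniformly in $x$ and $f$. Letting $n$ and then $A$ tend to infinity, we find

$$\sup_{f\in\mathcal F}\mathbb E\int|f_{nh}-f|\le(c_0+o(1))\Big(\frac{T_n}n\int L^2\Big)^{1/2}\sup_{f\in\mathcal F}\int\sqrt f .$$

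For the lower bound, fix $f_1\in\mathcal F$, $\varepsilon\in(0,1)$ and $A>0$. Choose an integer $r$ with $2r>\lambda+1$. Let $p_0$ be the density proportional to

$$\Big(\frac{\sin x}x\Big)^{2r}+\Big(\frac{\sin(x+1)}{x+1}\Big)^{2r}.$$

It is band-limited and comparable to $(1+|x|)^{-2r}$. For small $\varepsilon'>0$, the continuous density

$$f=(1-\varepsilon)f_1+(\varepsilon-\varepsilon')f_*+\varepsilon'p_0$$

satisfies $\|f-f_*\|_*<\rho$.

Let $\Psi$ be real and even, with a smooth Fourier transform supported in $[-1,1]\setminus\{0\}$. We can make $\Psi(0)/\|\Psi\|_2$ as close to $\pi^{-1/2}$ as we wish. Put

$$u_{T,z}(x)=e^{-bT^a}\Psi(T(x-z)),\qquad|z|\le A,\quad T\ge T_0 .$$

These functions have integral zero and $\|u_{T,z}\|_*=O(1/T)$. If $T_0$ is large, they also satisfy $|u_{T,z}|\le f$, and the convex hull $\mathcal G$ of the functions $f\pm u_{T,z}$ lies in $\mathcal F$.

The set $\mathcal G-f$ is bounded in the Schwartz space, so its entropy is $\eta^{-o(1)}$. Indeed, one may truncate at $|x|=\eta^{-\beta}$, for any $\beta>0$, and use the usual entropy bound for functions with arbitrarily many bounded derivatives. Thus Theorem 2 applies to $\mathcal G$.

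By dominated convergence, uniformly for $|z|\le A$,

$$\int\frac{u_{T,z}^2}f\sim\frac{e^{-2bT^a}\|\Psi\|_2^2}{Tf(z)}\qquad(T\to\infty).$$

For $T=(1-\varepsilon)T_t$ and large $t$, this exceeds $1/t$. Scale each $u_{T,z}$ down until it equals $1/t$, and evaluate the result at $x=z$. By continuity in $z$, finite families approximate the envelope, and the modulus of $\mathcal G$ satisfies

$$w_{\mathcal G}(t)\ge(1-o(1))\frac{\Psi(0)}{\|\Psi\|_2}\sqrt{(1-\varepsilon)T_t}\int_{-A}^A\sqrt f .$$

Now use (8), together with $T_{n/a_n}\sim T_n$ and $f\ge(1-\varepsilon)f_1$. Since $f_1$, $\varepsilon$, $A$ and $\Psi$ are at our disposal and $c_0/\sqrt\pi=\sqrt2/\pi$, the lower bound matches the upper bound. $\square$

REMARK 4. For $a=1$ and $\rho\downarrow0$, the constant is the one in the local $L_1$ upper bound of Stepanova (2011). Her class of analytic densities is closely related to ours, though not identical.

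**7. Open questions.** The kernels in Theorems 1–3 depend on $\mathcal F$ and $n$, and we have not considered choosing them from the data. We do not know whether the exceptional sample sizes in Theorem 2(ii) are needed for $\Lambda_n\sim R_n$, or whether the factor $2^a$ in Remark 2(b) is best possible. Finally, the class in Theorem 4 depends on $n$ and $N$. For a fixed class, it remains open whether the exponent $1/3$ in Remark 2(c) can be lowered.
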